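\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\X}{\mathcal{X}}
\newcommand{\Sample}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}_{TV}(\alpha,\epsilon)}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Rad}{\mathfrak{R}_{\mathcal{S}}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}{\mathrm{m}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the generalization of robust randomized classifiers\\
{\large A short proof through the expansion of one square}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the generalization theorem of Pinot, Meunier, Yger, Gouy-Pailler, Chevaleyre and Atif for randomized classifiers that are $(\alpha,\epsilon)$-robust in total variation. The theorem bounds the Rademacher complexity of their losses by $\sqrt{NK/n}+\epsilon$, where $n$ is the sample size, $N$ the $\alpha$-covering number of the sample and $K$ the number of labels. We give a proof of a few lines that expands a single square and calls on no lemma. It yields the stronger bound $\sqrt{N/n}+\epsilon$, in which the number of labels no longer appears. The same computation also applies to the adversarial loss.
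\end{abstract}

\section{Introduction}

An accurate image classifier can often be fooled by a very small change of its input~\cite{szegedy}. One line of defense is to randomize the prediction, so that its distribution reacts only slightly to such changes~\cite{lecuyer,pinot19}. Pinot et al.~\cite{pinot} showed that this stability also limits overfitting. Our purpose is to obtain their result by a more direct argument.

\subsection{Learning with robust randomized classifiers}

Suppose that moving an input by at most $\alpha$ moves the distribution of the predicted label by at most $\epsilon$ in total variation. An attack of size $\alpha$ then raises the risk by at most $\epsilon$, so the task that remains is to estimate the risk from data. The main generalization result of~\cite{pinot}, Theorem~5 in the arXiv version whose numbering we follow, does this through the Rademacher complexity of the loss class $\loss_{\M}$. It states that, for $K$ labels and any sample $\Sample$ whose $n$ inputs can be covered by $N$ balls of radius $\alpha$,
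\begin{equation}\label{eq:original}
\Rad\big(\loss_{\M}\big)\le\sqrt{\frac{NK}{n}}+\epsilon .
\end{equation}
The original proof regards the losses at the $N$ centers as $NK$ unrelated numbers in $[0,1]$. It has to estimate their contributions one at a time and then recombine the estimates. This leads us to ask: \textbf{\emph{can all the centers and all the labels be handled in one step?}}

\subsection{Contributions}

They can, because the predictions at the centers are $N$ probability vectors. Together they form one vector of Euclidean norm at most $\sqrt N$, whatever the value of $K$.
\begin{enumerate}
\item From this observation we prove~\eqref{eq:original}, under the same hypotheses and with $K$ replaced by $1$ (Theorem~\ref{th:main}). The proof uses only the definitions and the non-negativity of a square.
\item We recover the resulting bounds on the standard and adversarial risks (Corollary~\ref{cor:gap}), and observe that the proof bounds the complexity of the adversarial loss as well (Proposition~\ref{prop:adv}).
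\end{enumerate}
Appendix~\ref{app}, on which these results do not depend, examines how tight the bounds are.

\section{Related Work}

\subsection{Generalization through robustness}

Xu and Mannor~\cite{xu} derived generalization bounds from the stability of the loss on the cells of a partition. Their analysis was refined by Kawaguchi et al.~\cite{kawaguchi} and Than et al.~\cite{than}. These works fix the partition before the sample is drawn and rest on multinomial concentration. In~\eqref{eq:original} the cover may depend on the sample. The proof in~\cite{pinot} is the only one of~\eqref{eq:original} that we know, and it is the closest work to ours. We keep its first step, which moves each input to a nearby center, and replace the rest.

\subsection{Linear prediction and the number of labels}

The tools we use come from the study of linear predictors. The second-moment computation is the one Bartlett and Mendelson~\cite{bartlett} apply to kernel classes. Expanding a square with a free parameter is the Euclidean case of the convex duality argument of Kakade, Sridharan and Tewari~\cite{kakade}.

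It is also known that competition between labels weakens the dependence on $K$. Kontorovich and Weiss~\cite{kontorovich} exploit it to get a logarithmic dependence for Lipschitz margin classifiers. Moreover, uniform convergence in multiclass problems is governed by the graph dimension~\cite{daniely,david}, which is at most $N$ on a domain of $N$ points. A rate free of $K$ could therefore be extracted from VC theory, with more machinery and a larger constant. Our contribution is to notice that the elementary linear argument already applies to the whole class of robust classifiers.

\section{Definitions of Risk, Robustness and Complexity}

We work in the setting of~\cite{pinot}. Fix an input space $\X\subset\mathbb{R}^d$ with an $\ell_p$ norm, labels $[K]=\{1,\dots,K\}$, and parameters $\alpha>0$ and $\epsilon\ge0$. A \emph{randomized classifier} $\m$ assigns to each $x\in\X$ a probability vector $\m(x)$ on $[K]$. Its loss at $(x,y)$ is its probability of error, and its adversarial loss is the worst such probability near $x$:
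\[
\loss_\m(x,y):=1-\m(x)_y,\qquad
\loss^{adv}_\m(x,y):=\sup_{x'\in\X,\ \|x'-x\|_p\le\alpha}\loss_\m(x',y).
\]
The risks $\Risk(\m)$ and $\Risk^{adv}(\m)$ are the means of these losses under a distribution $\mathcal D$ on $\X\times[K]$. Their averages over a sample $\Sample=((x_i,y_i))_{i\le n}$ are written $\Risk_\Sample(\m)$ and $\Risk^{adv}_\Sample(\m)$. In statements that involve $\mathcal D$, we make the customary measurability assumptions.

\begin{definition}[Robustness in total variation]
The class $\M$ consists of the randomized classifiers $\m$ such that, for all $x,x'\in\X$,
\[
\|x-x'\|_p\le\alpha\implies D_{TV}\big(\m(x),\m(x')\big):=\max_{A\subset[K]}\big|\m(x)(A)-\m(x')(A)\big|\le\epsilon .
\]
We set $\loss_{\M}:=\{\loss_\m:\m\in\M\}$, and define $\loss^{adv}_{\M}$ likewise.
\end{definition}

\begin{definition}[Covering number and Rademacher complexity]
The external covering number $N$ of $\Sample$ is the least size of a set $C\subset\X$ such that every $x_i$ lies within $\ell_p$ distance $\alpha$ of a point of $C$. The empirical Rademacher complexity of a class $\mathcal F$ of real functions on $\X\times[K]$ is
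\[
\Rad(\mathcal F):=\frac1n\,\E\Big[\sup_{f\in\mathcal F}\sum_{i=1}^n r_if(x_i,y_i)\Big],
\]
where $r_1,\dots,r_n$ are independent uniform signs.
\end{definition}

As in~\cite{pinot}, the centers belong to the domain of the classifiers but need not be sample points.

\section{Generalization gap for robust classifiers}

\subsection{Bounding the Rademacher complexity}

We now prove the main result, which implies~\eqref{eq:original} since $K\ge1$.

\begin{theorem}[Rademacher complexity of robust classifiers]\label{th:main}
For every sample $\Sample$ of size $n$ and covering number $N$,
\[
\Rad\big(\loss_{\M}\big)\le\sqrt{\frac Nn}+\epsilon .
\]
\end{theorem}

\begin{proof}
Take a cover $C$ of size $N$, and choose $c_i\in C$ within distance $\alpha$ of $x_i$. Let $u_i$ be the standard basis vector of $\mathbb{R}^{C\times[K]}$ with index $(c_i,y_i)$, and let $Z:=\sum_ir_iu_i$. The signs are uncorrelated, so $\E\|Z\|_2^2=\sum_i\|u_i\|_2^2=n$.

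Given $\m\in\M$, let $W:=(\m(c)_y)_{c\in C,\,y\in[K]}$. Its entries lie in $[0,1]$ and sum to $N$, so $\|W\|_2^2\le N$. By robustness, $\m(x_i)_{y_i}$ is within $\epsilon$ of $\m(c_i)_{y_i}=\langle W,u_i\rangle$. Hence, expanding $\|tW+Z\|_2^2\ge0$ with $t:=\sqrt{n/N}$,
\begin{equation}\label{eq:square}
\sum_ir_i\loss_\m(x_i,y_i)\;\le\;\sum_ir_i+n\epsilon-\langle W,Z\rangle\;\le\;\sum_ir_i+n\epsilon+\frac{tN}{2}+\frac{\|Z\|_2^2}{2t}.
\end{equation}
The right-hand side does not depend on $\m$, and its expectation is $n\epsilon+\sqrt{Nn}$.
\end{proof}

In words, a robust classifier behaves on the sample like a linear predictor of norm at most $\sqrt N$, up to an error $\epsilon$. For comparison, the proof in~\cite{pinot} divides the sample into $NK$ cells and splits the supremum in two. It then bounds the contribution of each cell by an absolute value, applies Khintchine's inequality cell by cell, and eliminates the cell sizes with the Cauchy--Schwarz inequality. The single square in~\eqref{eq:square} replaces these three estimates, and the cell sizes never enter. The factor $K$ came from the absolute values, which discard the constraint $\sum_y\m(c)_y=1$.

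\subsection{Consequences for the standard and adversarial risks}

To pass from complexity to risk, we use the same textbook result as~\cite{pinot}.

\begin{theorem}[{\cite[Theorem 3.3]{mohri}}]\label{th:textbook}
Let $\mathcal F$ be a class of $[0,1]$-valued functions and let $\delta\in(0,1)$. With probability at least $1-\delta$ over $\Sample\sim\mathcal D^n$, every $f\in\mathcal F$ satisfies
\[
\E_{\mathcal D}[f]-\frac1n\sum_{i=1}^nf(x_i,y_i)\le2\,\Rad(\mathcal F)+\gamma,\qquad\text{where }\gamma:=3\sqrt{\frac{\ln(2/\delta)}{2n}}.
\]
\end{theorem}

\begin{corollary}[Risk bounds for robust classifiers]\label{cor:gap}
With probability at least $1-\delta$, every $\m\in\M$ satisfies
\[
\Risk(\m)-\Risk_\Sample(\m)\le2\sqrt{\frac Nn}+2\epsilon+\gamma
\qquad\text{and}\qquad
\Risk^{adv}(\m)-\Risk_\Sample(\m)\le2\sqrt{\frac Nn}+3\epsilon+\gamma .
\]
\end{corollary}

\begin{proof}
Theorems~\ref{th:main} and~\ref{th:textbook} give the first bound. Robustness gives $\loss^{adv}_\m\le\loss_\m+\epsilon$ pointwise. Integrating, as in~\cite[Theorem 1]{pinot}, we get $\Risk^{adv}(\m)\le\Risk(\m)+\epsilon$, and the second bound follows.
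\end{proof}

\begin{remark}[Other divergences]
If a divergence $D$ satisfies $D_{TV}\le\varphi(D)$ with $\varphi$ non-decreasing, then classifiers that are $(\alpha,\epsilon)$-robust for $D$ belong to $\mathcal M_{TV}(\alpha,\varphi(\epsilon))$. The complexity of their losses is thus at most $\sqrt{N/n}+\varphi(\epsilon)$. The R\'enyi bound of~\cite[Corollary 1]{pinot} is derived from~\eqref{eq:original} by such an inclusion, so it loses its factor $K$ too.
\end{remark}

\section{Discussion: the adversarial generalization gap}

The proof of Theorem~\ref{th:main} asks very little of the loss. Fix numbers $b$ and $\eta$. Suppose that for each $f$ in a class $\mathcal F$ there is a vector $W$ with
\begin{equation}\label{eq:condition}
\|W\|_2^2\le|C|\qquad\text{and}\qquad\big|f(x_i,y_i)-(b-W_{c_i,y_i})\big|\le\eta\quad\text{for all }i.
\end{equation}
Then~\eqref{eq:square} holds for $f$, with $|C|$ in place of $N$ and $b\sum_ir_i+n\eta$ in place of $\sum_ir_i+n\epsilon$. It gives $\Rad(\mathcal F)\le\sqrt{|C|/n}+\eta$. Here $C$ may be any finite set, provided that the indices $c_i\in C$ do not depend on $f$.

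\begin{proposition}[Rademacher complexity of the adversarial loss]\label{prop:adv}
For every sample $\Sample$, we have $\Rad\big(\loss^{adv}_{\M}\big)\le\sqrt{N/n}+\epsilon$.
\end{proposition}

\begin{proof}
Keep $C$, $c_i$ and $W$ from the proof of Theorem~\ref{th:main}. The center $c_i$ is itself an admissible attack on $x_i$, and every admissible attack is joined to $c_i$, through $x_i$, by two steps of length at most $\alpha$. Therefore
\[
1-W_{c_i,y_i}\le\loss^{adv}_\m(x_i,y_i)\le1-W_{c_i,y_i}+2\epsilon ,
\]
which is~\eqref{eq:condition} with $b=1+\epsilon$ and $\eta=\epsilon$.
\end{proof}

By Theorem~\ref{th:textbook}, with probability at least $1-\delta$, the adversarial generalization gap $\Risk^{adv}(\m)-\Risk^{adv}_\Sample(\m)$ is at most $2\sqrt{N/n}+2\epsilon+\gamma$ throughout $\M$. This is the same bound as for the standard gap.

\section{Lessons and future work}

The generalization theorem for robust randomized classifiers becomes both easier and stronger once the predictions at the centers are read as a single vector of small norm. This removes the number of labels from the bound. It does not remove the covering number, which can be as large as $n$ in high dimension. Finding useful subclasses that avoid this cost, a question raised in~\cite{pinot}, will require more information about the classifiers than robustness alone.

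\appendix
\section{Discussion on the tightness of the bounds}\label{app}

\paragraph{The term $\sqrt{N/n}$.}
Its order cannot be improved in general. Let $\X$ consist of $N$ points at mutual distances greater than $\alpha$, and let $K=2$. Every classifier is then robust with $\epsilon=0$. Let each point occur $k=n/N$ times in $\Sample$, with label $1$. The complexity equals $\E|T|/(2k)$, where $T$ is a sum of $k$ independent signs. H\"older's inequality gives $k=\E T^2\le(\E|T|)^{2/3}(\E T^4)^{1/3}$, and $\E T^4\le3k^2$. Hence $\E|T|\ge\sqrt{k/3}$, and the complexity is at least $\sqrt{N/(12n)}$.

\paragraph{The coefficient of $\epsilon$.}
The formal results of~\cite{pinot} give a term $2\epsilon$ in the generalization gap, as does Corollary~\ref{cor:gap}. The introduction of that paper summarizes the gap as $O(\sqrt{NK/n})+\epsilon$. The next statement shows that this form holds if the implied constant may depend on $d$, and fails otherwise.

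\begin{proposition}[Coefficient of $\epsilon$ in the generalization gap]\leavevmode
\begin{enumerate}
\item With probability at least $1-\delta$, every $\m\in\M$ satisfies $\Risk(\m)-\Risk_\Sample(\m)\le2\sqrt{5^dN/n}+\epsilon+\gamma$.
\item Let $d=n^2$, $\X=[-1,1]^d$, $p=K=2$, $\alpha=1$ and $\epsilon\le1/2$. There is a distribution for which every sample has $N=1$ and admits $\m\in\M$ with $\Risk(\m)-\Risk_\Sample(\m)\ge2\epsilon(1-1/n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Let $C$ be a maximal set of sample inputs at mutual distances greater than $\alpha/2$. The balls of radius $\alpha/4$ around its points are disjoint and lie in a union of $N$ balls of radius $5\alpha/4$. Comparing volumes gives $|C|\le5^dN$. By maximality, we can choose $c_i\in C$ within $\alpha/2$ of $x_i$, and each point of $C$ is chosen for itself. Set $W_{c,y}:=\min\{\m(x_j)_y:c_j=c\}$. Each row of $W$ is non-negative with sum at most $1$, so $\|W\|_2^2\le|C|$. Inputs that share a center are within $\alpha$ of each other, so $0\le\m(x_i)_{y_i}-W_{c_i,y_i}\le\epsilon$. Thus $\loss_\m$ satisfies~\eqref{eq:condition} with $b=1-\epsilon/2$ and $\eta=\epsilon/2$, and Theorem~\ref{th:textbook} gives the claim.

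2) Draw the input uniformly from the basis vectors $e_1,\dots,e_d$, always with label $1$. The origin covers every sample. Let $\m(x)_1$ be $1/2+\epsilon$ at the sampled basis vectors, $1/2-\epsilon$ at the other basis vectors, and $1/2$ elsewhere. Distinct basis vectors are at distance $\sqrt2>\alpha$, so $\m$ is robust. The unsampled basis vectors have mass at least $1-1/n$, and the loss there exceeds the training loss by $2\epsilon$.
\end{proof}

In view of Theorem~\ref{th:textbook}, the second assertion also shows that the coefficient of $\epsilon$ in Theorem~\ref{th:main} cannot be lowered, even if $\sqrt{N/n}$ is multiplied by a universal constant.

\end{document}
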